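# Maximizing the Ratio of Split to Diameter in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ objects with pairwise dissimilarities are to be divided into $k$ clusters. The *split* of a partition is the least dissimilarity across clusters, its *diameter* is the greatest dissimilarity inside a cluster, and the goal is to make their ratio as large as possible. Wang and Chen solved the case $k=2$ exactly and gave a 2-approximation for metric inputs with $k\ge3$, both in $O(n^3)$ time. We obtain both guarantees deterministically in $O(n^2)$ time, with no dependence on $k$, and prove that this is optimal. We then determine how much time a weaker guarantee can save. For $2\le\alpha\le n$, every $\alpha$-approximation algorithm for metric inputs, even a randomized one, needs $\Omega(nk+n^2/\alpha)$ time. Our deterministic algorithms meet this bound up to a constant factor if either $\alpha$ or $k$ is fixed, and up to a factor $O(\log^2 n)$ in all cases.

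## 1. Introduction

A good clustering has homogeneous clusters that are well separated from each other. The diameter measures the first property and the split measures the second. Optimizing the diameter alone may cut through a natural group, and optimizing the split alone may string distant objects together. The ratio of split to diameter, also known as the Dunn index [Dunn, 1973], takes both into account. Its maximization is abbreviated MRSD.

Each criterion is well understood on its own. Single linkage maximizes the split [Delattre & Hansen, 1980]. In a metric, farthest-point clustering approximates the minimum diameter within a factor of 2, and no smaller factor is possible unless P = NP [Gonzalez, 1985]. For two clusters the minimum diameter can be found from a maximum spanning tree [Asano et al., 1988]. Xu and Yang [2026] recently gave an optimal $O(n^2)$ algorithm for two clusters of prescribed sizes.

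Delattre and Hansen [1980] studied the two criteria together. The work closest to ours is [Wang & Chen, 2012]. It proves MRSD NP-hard for $k\ge3$, and gives an exact algorithm for $k=2$ and a metric 2-approximation for $k\ge 3$. Both run in $O(n^3)$ time, which to our knowledge is the best published bound. Arutyunova et al. [2024] compute approximate Pareto sets in polynomial time for separation paired with diameter and with other objectives. These methods solve a new clustering problem for each candidate split. There can be about $n$ candidates, and farthest-point clustering costs order $nk$ for each.

This paper shares the work among all candidates. It also shows that, when a larger factor is acceptable, most dissimilarities need not be read. Table 1 lists the results. The quadratic algorithms do more than maximize the ratio: they produce the whole trade-off between split and diameter, with no loss in the split and at most the stated factor in the diameter.

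*Table 1. Time needed for MRSD. Upper bounds are deterministic, and lower bounds allow randomization. The last three rows concern metric inputs.*

| Clusters | Factor | Wang & Chen | Upper bound here | Lower bound here |
|---|---|---|---|---|
| $k=2$ | exact | $O(n^3)$ | $O(n^2)$ | $\Omega(n^2)$ |
| any $k$ | 2 | $O(n^3)$ | $O(n^2)$ | $\Omega(n^2)$ |
| fixed $k$ | $2\le\alpha\le n$ | | $O(n^2/\alpha)$ | $\Omega(n^2/\alpha)$ |
| any $k$ | $2\le\alpha\le n$ | | $O(nk\log n+(n^2/\alpha)\log^2n)$ | $\Omega(nk+n^2/\alpha)$ |

Section 2 fixes the notation and states the problem. Section 3 proves the lower bounds. Section 4 gives the algorithms and their analysis, and Section 5 concludes.

## 2. Preliminary and Problem Formulation

The input is an integer $k$ with $2\le k<n$ and a complete graph on a set $V$ of $n$ objects. The weights are symmetric, with $d(u,v)>0$ for $u\ne v$ and $d(u,u)=0$. The input is *metric* if $d$ obeys the triangle inequality. Reading a weight (a *query*), comparing two numbers and performing an arithmetic operation each take unit time. Section 4.3 also uses rounding to an integer. Logarithms are to base 2.

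**Definition 2.1.** The *diameter* $d(C)$ of a set $C\subseteq V$ is $\max_{u,v\in C}d(u,v)$. For a partition $P$ of $V$, the diameter $d(P)$ is the largest diameter of a part. The *split* $s(P)$ is the least weight of a pair that $P$ separates, with $s(\{V\})=\infty$. A *$k$-partition* has exactly $k$ nonempty parts.

**Definition 2.2.** MRSD asks for a $k$-partition attaining
$$\mathrm{OPT}=\max_P \frac{s(P)}{d(P)}.$$
A $k$-partition with ratio at least $\mathrm{OPT}/\alpha$ is an *$\alpha$-approximation*.

Let $e_1,\dots,e_{n-1}$ be the edges of a minimum spanning tree, with weights $w_1\le\dots\le w_{n-1}$. They can be found and sorted in $O(n^2)$ time.

**Definition 2.3.** For $0\le t\le n-k$, let $F_t$ be the partition of $V$ into the $n-t$ components of the forest $\{e_1,\dots,e_t\}$. A partition is *$t$-admissible* if each of its parts is a union of members of $F_t$. Let $\Delta_t$ be the least diameter of a $t$-admissible $k$-partition.

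The first lemma is the classical link between splits and spanning trees [Delattre & Hansen, 1980].

**Lemma 2.1.** Every $t$-admissible partition has split at least $w_{t+1}$. Every $k$-partition $Q$ is $t$-admissible for some $t\le n-k$ with $s(Q)=w_{t+1}$.

**Proof.** If $u$ and $v$ lie in different members of $F_t$, their tree path contains an edge $e_i$ with $i>t$. Minimality of the tree gives $d(u,v)\ge w_i\ge w_{t+1}$. For the second claim, let $e_{t+1}$ be the first tree edge whose ends $Q$ separates. Then $Q$ is $t$-admissible, so $n-t\ge k$, and $s(Q)=w_{t+1}$. □

In particular, the single-linkage partition $F_{n-k}$ has the largest split of all $k$-partitions.

**Lemma 2.2.** If $P$ and $Q$ are distinct $k$-partitions, each separates a pair that the other keeps together. Hence $s(Q)\le d(P)$ and $d(Q)\ge s(P)$.

**Proof.** Otherwise one refines the other. Having equally many parts, they would then be equal. □

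**Lemma 2.3.** Let $P$ have at most $k$ parts and let $Q$ have at least $k$ parts. In $O(n)$ time one can refine $P$ to a $k$-partition $P'$ that separates only pairs separated by $P$ or by $Q$. Thus $d(P')\le d(P)$ and $s(P')\ge\min\{s(P),s(Q)\}$.

**Proof.** Use radix sorting to find the nonempty intersections of a part of $P$ with a part of $Q$. There are at least $k$ of these cells. Start from $P$. While there are fewer than $k$ parts, detach one cell from a part that contains at least two cells. □

We call this operation *completing $P$ by $Q$*. Completing a $t$-admissible partition by $F_t$ keeps it $t$-admissible.

## 3. The Hardness of MRSD

In this section $\alpha\ge1$ and $M=\lfloor\alpha\rfloor+1$. We consider a randomized algorithm that makes at most $T$ queries and, on each metric input, returns an $\alpha$-approximation with probability at least $2/3$. Given a distribution of inputs, we may fix the random choices so that the resulting deterministic algorithm succeeds with probability at least $2/3$ over that distribution.

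The proofs hide short distances among many equal long ones. This is a standard device, used for example for metric problems in [Indyk, 1999] and for the $\Omega(nk)$ bound on $k$-median in [Mettu & Plaxton, 2004].

**Lemma 3.1.** If $k\le n/2$, then $T=\Omega(nk+n^2/\alpha)$.

**Proof.** Put $h=\lfloor n/(2k)\rfloor$ and $m=kh$, so that $n/4\le m\le n/2$. Take $k$ paths, each with sites numbered $1,\dots,h$. Place one fixed object on every site. Place each of the other $n-m$ objects, called *free*, on an independent and uniformly random site.

Objects on different paths have distance $M$. Distinct objects at sites $p,p'$ of one path have distance $\min\{M,\max\{1,|p-p'|\}\}$. This is a metric, because taking the maximum with the discrete metric and truncating at $M$ both preserve the triangle inequality.

The partition $P$ into paths has ratio at least 1. By Lemma 2.2, any other $k$-partition has diameter $M$ and separates two objects of one path. The objects of a path are connected by edges of weight 1, so such a partition has split 1 and ratio $1/M<1/\alpha$. The algorithm therefore succeeds only if it returns $P$.

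Each query involves two objects, so some free object $x$ is involved in at most $4T/n$ queries in expectation. Condition on the sites of all other objects. Define the *null run* to be the execution in which every query involving $x$ is answered by $M$. Its output equals $P$ for at most $h\le m/2$ sites of $x$.

For a given query involving $x$, the true answer differs from $M$ for at most $b=\min\{h,2M\}$ sites of $x$. Put $\tau=\lfloor m/(12b)\rfloor$. For all but at most $m/12$ sites, the first $\tau$ queries on $x$ in the null run receive their true answers. For each of these sites, the real run either coincides with the null run or makes more than $\tau$ queries on $x$.

Averaging over the other objects, the real run makes more than $\tau$ queries on $x$ with probability at least $2/3-1/2-1/12=1/12$. Since $M\le2\alpha$,
$$\frac{4T}{n}\ \ge\ \frac{\tau+1}{12}\ \ge\ \frac{m}{144\,b}\ \ge\ \frac1{144}\max\Big\{k,\frac{n}{16\alpha}\Big\}.\qquad\square$$

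**Lemma 3.2.** If $k>n/2$, then $T=\Omega(n^2)$.

**Proof.** Give weight 1 to all pairs inside a fixed set $X$ of $n-k$ objects, and to one uniformly random pair among the remaining $k$ objects. Give weight $M$ to all other pairs. This is a metric. The partition into $X$, the random pair and $k-2$ singletons has ratio $M$. By Lemma 2.2, every other $k$-partition has ratio at most $1/M$. So the algorithm must identify the pair. With $T$ queries it does so with probability at most $(T+1)/\binom k2$. □

The two lemmas cover all values of $k$.

**Theorem 3.1.** For $2\le k<n$ and $\alpha\ge1$, every randomized $\alpha$-approximation algorithm for metric MRSD makes $\Omega(nk+n^2/\alpha)$ queries in the worst case.

The next statement explains why we consider only $\alpha\ge2$ when $k\ge3$. It is implicit in the coloring reduction of [Wang & Chen, 2012], and we include it for completeness.

**Theorem 3.2.** For each $k\ge3$ and $\alpha<2$, finding an $\alpha$-approximation for metric MRSD is NP-hard.

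**Proof.** Take a graph with at least $k$ vertices and add an isolated vertex. Give edges weight 2 and non-edges weight 1. Because of the added vertex, every $k$-partition has split 1. Its ratio is 1 if it is a proper coloring and $1/2$ otherwise. An $\alpha$-approximation therefore decides $k$-colorability. □

## 4. The Proposed Algorithms

Both quadratic algorithms rest on the following reduction.

**Theorem 4.1.** Suppose that for each $t=0,\dots,n-k$ we have a number $\ell_t\le\Delta_t$ and a $t$-admissible $k$-partition $P_t$ with $d(P_t)\le c\,\ell_t$, where $c\ge1$. Then:

(a) For every $k$-partition $Q$, some $P_t$ has $s(P_t)\ge s(Q)$ and $d(P_t)\le c\,d(Q)$.

(b) If $t$ maximizes $w_{t+1}/\ell_t$, then $P_t$ is a $c$-approximation.

**Proof.** Each $\ell_t$ is positive, because $k<n$ forces $d(P_t)>0$. Given $Q$, Lemma 2.1 provides an index $i$ with $s(Q)=w_{i+1}\le s(P_i)$ and $d(Q)\ge\Delta_i\ge\ell_i$. This proves (a). For the maximizing $t$,
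$$\frac{s(Q)}{d(Q)}\le\frac{w_{i+1}}{\ell_i}\le\frac{w_{t+1}}{\ell_t}\le c\,\frac{s(P_t)}{d(P_t)}.\qquad\square$$

### 4.1 An Exact Algorithm for Bipartition

The triangle inequality is not needed in this subsection. Wang and Chen build a new maximum spanning tree after each round of merging, but a single tree is enough.

Let $f_1,\dots,f_{n-1}$ be the edges of a maximum spanning tree, with weights $u_1\ge\dots\ge u_{n-1}$, and put $u_n=0$. Let $\chi$ be the bipartition that properly 2-colors this tree. For a partition $P$ with at most two parts, let $j(P)$ be the largest $j\ge0$ such that $P$ separates the ends of each of $f_1,\dots,f_j$. The following identity is equation (1) of [Xu & Yang, 2026].

**Lemma 4.1.** $d(P)=\max\{d(\chi),u_{j(P)+1}\}$.

**Proof.** Every edge on the tree path between two objects $x,y$ has weight at least $d(x,y)$.

If $d(x,y)$ exceeds the right side, then $P$ and $\chi$ both alternate along this path. Since $\chi$ separates $x$ and $y$, so does $P$. This proves "$\le$".

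If $d(x,y)>d(P)$, then $P$ alternates along the path and separates $x$ and $y$, so $\chi$ separates them too. Hence $d(\chi)\le d(P)$. Finally, $u_{j(P)+1}\le d(P)$ by the definition of $j(P)$. □

Call $(t,j)$ *feasible* if some 2-coloring of $V$ gives equal colors to the ends of each of $e_1,\dots,e_t$ and different colors to the ends of each of $f_1,\dots,f_j$. A graph search over these edges tests feasibility, and finds such a coloring, in $O(n)$ time. The algorithm is shown in Fig. 1.

```
Algorithm: Bipartition_Sweep
Compute both spanning trees and d(χ);  j ← n − 1;
for t = 0, ..., n − 2
    while (t, j) is not feasible:  j ← j − 1;
    P_t ← a coloring for (t, j), completed by F_t;
    ℓ_t ← max{d(χ), u_(j+1)};
return the P_t with the largest w_(t+1) / ℓ_t;
```
*Figure 1. The algorithm for two clusters.*

**Theorem 4.2.** *Bipartition_Sweep* solves MRSD for $k=2$ exactly in $O(n^2)$ time.

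**Proof.** The pair $(t,0)$ is always feasible, and decreasing either index preserves feasibility. So for each $t$ the loop stops at the largest feasible $j$. Every $t$-admissible bipartition $Q$ then has $j(Q)\le j$. Lemma 4.1 gives $\ell_t\le\Delta_t$ and $d(P_t)\le\ell_t$, and Theorem 4.1 applies with $c=1$. The first line takes $O(n^2)$ time. It is followed by at most $2n$ tests and $n$ completions, each taking $O(n)$ time. □

### 4.2 An Approximation Algorithm for Multipartition

From now on the input is metric. A *block* is a member of some $F_t$, so there are fewer than $2n$ blocks. Put
$$D(A,B)=\max_{a\in A,\,b\in B}d(a,b),\qquad \mu_t=d(F_t)=\max_{A\in F_t}D(A,A).$$
Here $D$ is the weight that Wang and Chen assign to merged vertices. The rule $D(A'\cup A'',B)=\max\{D(A',B),D(A'',B)\}$ gives $D$ for all pairs of blocks, and hence all $\mu_t$, in $O(n^2)$ time. Note that $\mu_t\le\Delta_t$ and $\mu_t\le\mu_{t+1}$.

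Like the earlier algorithm, ours selects centers by the farthest-point rule of [Gonzalez, 1985]. Keeping centers and a radius while the input changes is also familiar from dynamic $k$-center clustering; see, e.g., [Forster & Skarlatos, 2024]. The point here is to visit the levels from coarse to fine, so that blocks are divided instead of merged. The radius then never increases, and a center is dropped only when its own block is divided. A single traversal therefore serves all levels, with no loss in the factor 2. The algorithm is shown in Fig. 2, where the minimum of an empty set is $\infty$.

```
Algorithm: Multipartition_Sweep
r ← d(V);  P ← {V};  S ← ∅;                /* S is the set of centers */
for t = n − k down to 0
    S ← S ∩ F_t;
    while |S| ≤ k and r > μ_t
        /* for A in F_t \ S, g(A) denotes min{r, min_(B∈S) D(A,B)} */
        γ ← the largest of μ_t and the values g(A);
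        if γ < r
            P ← the partition obtained by joining each A in F_t \ S
                to some B in S with D(A,B) ≤ γ;
        if γ > μ_t
            add to S one block A in F_t \ S with g(A) = γ;
        r ← γ;
    ℓ_t ← r;  P_t ← P completed by F_t;
return the P_t with the largest w_(t+1) / ℓ_t;
```
*Figure 2. The 2-approximation for any number of clusters.*

**Lemma 4.2.** The body of the while loop is executed at most $3n$ times in total.

**Proof.** An execution either adds a center or sets $r=\mu_t$. The latter ends the loop, so it happens at most once per level. A block leaves $S$ only when it is divided, and it belongs to no later $F_t$. So each block is added at most once. □

**Lemma 4.3.** For each $t$, the partition $P_t$ is a $t$-admissible $k$-partition, $d(P_t)\le2\ell_t$, and $\ell_t\le\Delta_t$.

**Proof.** Inside the loop $\gamma\le r$, so $r$ never increases. We claim that the following hold whenever the while condition is tested.

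1. $S\subseteq F_t$, and $D(A,B)\ge r$ for all distinct $A,B\in S$.
2. $P$ is $t$-admissible, has at most $k$ parts, and satisfies $d(P)\le2r$.

Both hold initially. They survive a decrease of $t$, because $S$ can only shrink and $F_{t-1}$ refines $F_t$.

Consider one execution of the body. A new center $A$ has $D(A,B)\ge g(A)=\gamma$ for every old center $B$. The old centers are pairwise at $D$-distance at least $r\ge\gamma$. So property 1 is preserved.

If $\gamma=r$, property 2 is unaffected. If $\gamma<r$, every $A\in F_t\setminus S$ has $g(A)\le\gamma<r$, so some $B\in S$ satisfies $D(A,B)\le\gamma$. The new $P$ is therefore well defined, is $t$-admissible, and has $|S|\le k$ parts. Fix a center $B$ and an object $b\in B$. The objects of $B$ are within $\mu_t\le\gamma$ of $b$, and the objects of blocks joined to $B$ are within $\gamma$ of $b$. Thus $d(P)\le2\gamma$, and the claim follows.

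Property 2 and Lemma 2.3 give the assertions about $P_t$. When the loop ends, either $r\le\mu_t\le\Delta_t$ or $|S|>k$. In the second case every $t$-admissible $k$-partition has two centers in one part, so $\Delta_t\ge r$ by property 1. □

Computing every $g(A)$ in every execution could take order $n^2k$ time. To remove the factor $k$, we compute the maximum without evaluating all its terms.

We use selection from sorted lists [Frederickson, 1993] in the form of [Kaplan et al., 2019, Theorem 4.1]: the $K$ largest entries of $m$ nonincreasing lists can be found deterministically in $O(m+K)$ time. That algorithm reaches each entry through its predecessor in the list, so the lists may be generated on demand. Finite lists are padded with dummy entries $-\infty$.

**Lemma 4.4.** Consider $m$ finite, nonempty, nonincreasing lists, each of which can be generated from the front in constant time per entry. Let $\gamma$ be the largest of their last entries, and let $N$ be the total number of entries that are at least $\gamma$. Then $\gamma$ and a list ending in $\gamma$ can be found in $O(m+N)$ time.

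**Proof.** Select the $K$ largest entries for $K=m,2m,4m,\dots$, and stop as soon as the last entry of some list is selected. No unselected entry exceeds a selected one, so the largest selected last entry is $\gamma$. Once $K\ge N$, all entries that are at least $\gamma$ are selected, and the process stops. The running times form a geometric series with sum $O(m+N)$. □

**Lemma 4.5.** *Multipartition_Sweep* can be implemented in $O(n^2)$ time.

**Proof.** Let $Z_1,\dots,Z_z$ be all blocks that have been added to $S$ so far, in order of addition. Thus $z<2n$. For $A\in F_t\setminus S$, put $x(A,j)=D(A,Z_j)$ if $Z_j$ is still in $S$, and $x(A,j)=\infty$ otherwise. Each such $A$ has a pointer $p(A)$, initially 0, for which we maintain
$$x(A,j)\ge r\quad\text{for all }j\le p(A).\tag{1}$$
The radius never increases and a dropped center never returns. So an inequality in (1), once true, stays true.

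In an execution of the loop body, associate with $A$ the nonincreasing list
$$y_0=r,\qquad y_i=\min\{y_{i-1},\,x(A,p(A)+i)\}\quad(1\le i\le z-p(A)).$$
By (1), its last entry is $g(A)$. Add one more list, with the single entry $\mu_t$. There are $m\le n+1$ lists, and their largest last entry is $\gamma$. By Lemma 4.4, we find $\gamma$, and the new center if one is needed, in $O(m+N)$ time.

Next scan the list of each $A$ up to its first entry below $\gamma$, or to its end. This takes $O(m+N)$ time in all and serves two purposes.

- If $\gamma<r$, the scan meets a first entry $y_i\le\gamma$, and $i\ge1$. Then $x(A,p(A)+i)=y_i$, so $Z_{p(A)+i}$ is a current center to which $A$ may be joined.
- Afterwards, advance $p(A)$ by the number of indices $i\ge1$ with $y_i\ge\gamma$. Each of them has $x(A,p(A)+i)\ge\gamma$, so (1) holds for the new radius $\gamma$.

The pointers advance by at least $N-m$ in total. Hence an execution costs $O(n)$ plus a constant per unit of advance. There are fewer than $2n$ pointers and each stays below $2n$. With Lemma 4.2, all executions together cost $O(n^2)$. The remaining work is $O(n^2)$ for preprocessing and $O(n)$ per level. □

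Lemmas 4.3 and 4.5, with Theorem 4.1 for $c=2$, yield our main result.

**Theorem 4.3.** For every metric input and every $2\le k<n$, *Multipartition_Sweep* finds a 2-approximation of MRSD deterministically in $O(n^2)$ time. The implied constant does not depend on $k$.

The running time is optimal for every $k$ by Theorem 3.1. For $k\ge3$ the factor is optimal by Theorem 3.2, unless P = NP.

### 4.3 Subquadratic Algorithms for Larger Factors

The algorithms of this subsection compute neither a spanning tree of $V$ nor the split of their output. They guarantee a lower bound on the split by construction.

Fix an optimal partition $P^*$, with split $s^*$ and diameter $d^*$. We recall the facts we need from [Gonzalez, 1985]. For $m<n$, farthest-point traversal selects $m$ centers in $O(nm)$ time. If $\rho_m>0$ is the largest distance from an object to its nearest center, then these centers and the next one are pairwise at least $\rho_m$ apart. Put $\rho=\rho_k$, and let $H$ assign each object to the nearest of the first $k$ centers. Then $d(H)\le2\rho$ and $\rho\le d^*$.

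**Lemma 4.6.** If the first $k$ centers are pairwise more than $4\rho$ apart, then $H$ is optimal. Otherwise
$$\rho/n\le s^*\le4\rho.\tag{2}$$

**Proof.** In the first case $s(H)>2\rho\ge d(H)$. So $H$ has ratio above 1, and by Lemma 2.2 every other $k$-partition has ratio below 1.

In the second case $s(H)\le4\rho$. Either $P^*=H$, or Lemma 2.2 gives $s^*\le d(H)\le2\rho$. This proves the upper bound. The partition $F_{n-k}$ has split at least $w_{n-k+1}$ and diameter at most $nw_{n-k}$. Hence $\mathrm{OPT}\ge1/n$, and $s^*\ge d^*/n\ge\rho/n$. □

The first case is recognized in $O(nk)$ time, so we assume (2) from now on. The next lemma is intended for small $k$.

**Lemma 4.7.** For $2k\le m<n$, a $(96kn/m)$-approximation can be found in $O(nm)$ time.

**Proof.** Link two clusters of $H$ if their centers are within $3\rho$, and merge each connected group. The resulting partition $P$ has at most $k$ parts, and
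$$s(P)>\rho\ge s^*/4,\qquad d(P)\le3(k-1)\rho+2\rho\le3kd^*.$$
By Lemma 2.3, it suffices to find a $k$-partition $Q$ with $s(Q)\ge s^*m/(32n)$.

Select $m$ centers and compute their single-linkage $k$-partition in $O(m^2)$ time. Let $\sigma$ be its split. If $s^*>\rho_m$, every object lies in the same part of $P^*$ as its nearest center. Then $P^*$ induces a $k$-partition of the centers, and $\sigma\ge s^*$. So in all cases $s^*\le\max\{\sigma,\rho_m\}$.

*Case 1: $\sigma\ge4\rho_m$.* Obtain $Q$ by adding each object to the part of its nearest center. Then $s(Q)\ge\sigma-2\rho_m\ge\sigma/2\ge s^*/2$.

*Case 2: $\sigma<4\rho_m$.* Now $s^*<4\rho_m$. The open balls of radius $\rho_m/2$ around the centers are disjoint, so at least $m/2\ge k$ of them contain at most $2n/m$ objects each. Take such a ball, with center $c$ and $b$ objects. Divide $[0,\rho_m/2)$ into $b+1$ equal half-open intervals. One interval contains no distance $d(c,v)$, and it is not the first. The objects whose distance from $c$ lies below this interval form a nonempty subset of the ball, which can be found in $O(n)$ time. Its distance from all other objects is at least
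$$\frac{\rho_m}{2(b+1)}\ge\frac{\rho_m m}{8n}\ge\frac{s^*m}{32n}.$$
Let $Q$ consist of $k-1$ such sets, from different balls, and the remainder of $V$. The remainder is nonempty because it contains the other centers. □

For large $k$ we must avoid losing a factor $k$ in the diameter. We use region growing [Awerbuch, 1985; Leighton & Rao, 1999], which finds a ball with few objects just outside it. A lower bound on the split allows no such objects at all. We therefore grow further small balls around them until none is left.

Fix an integer $q\ge1$ with $L=q\lceil\log n\rceil\le n$. The procedure in Fig. 3 takes a gap $\delta>0$ and removes a set $U$ from a set $W$ of remaining objects.

```
Procedure: Carve(c, a)                    /* c ∈ W and a ≥ 0 */
U ← ∅;  start an empty stack;  Step(c, a);
while the stack is not empty
    pop y;  if y ∈ W:  Step(y, 0);
return U;

Subroutine: Step(y, b)
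For 0 ≤ j ≤ L, let B_j = {v ∈ W : d(y,v) ≤ b + jδ};
Choose j < L with |B_(j+1)| ≤ (1 + 1/q)|B_j|;
Push the objects of B_(j+1) \ B_j;  move B_j from W to U;
```
*Figure 3. Removing a set that is separated from the remaining objects.*

**Lemma 4.8.** *Carve*$(c,a)$ is well defined and has the following properties.

(a) It takes $O(n(1+|U|/q))$ time.

(b) $U$ contains every object of the initial $W$ within distance $a$ of $c$.

(c) Every object left in $W$ is at distance more than $\delta$ from every object of $U$.

(d) If $L\delta<s^*$, all of $U$ is within $a+L\delta+d^*$ of $c$. If also $a=0$, then $U$ lies in one part of $P^*$.

**Proof.** In each step $y\in B_0$. If no suitable $j$ existed, we would have $|B_L|>(1+1/q)^L\ge2^{\lceil\log n\rceil}\ge n$, which is impossible.

(a) A step takes $O(n+L)=O(n)$ time by counting distances in buckets. It pushes at most $1/q$ times as many objects as it moves to $U$. So there are at most $1+|U|/q$ steps.

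(b) The first step moves a superset of its $B_0$.

(c) Suppose that $u\in U$, that $v$ remains in $W$, and that $d(u,v)\le\delta$. In the step that moved $u$, the object $v$ belonged to $B_{j+1}\setminus B_j$ and was pushed. It left $W$ at the latest when it was popped, a contradiction.

(d) Every object moved or pushed in the first step is within $a+L\delta$ of $c$. Every object moved or pushed in a later step at $y$ is within $L\delta<s^*$ of $y$, so it lies in the same part of $P^*$ as $y$. By induction, each object of $U$ shares a part of $P^*$ with an object within $a+L\delta$ of $c$. This gives the distance bound. If $a=0$, that part also contains $c$. □

**Lemma 4.9.** A $28L$-approximation can be found in $O((nk+n^2/q)\log n)$ time.

**Proof.** For each $i=1,\dots,\lceil\log n\rceil+3$, set $\delta=4\rho/(2^iL)$ and do the following.

1. Starting from $W=V$, call *Carve*$(c,2\rho)$ with an arbitrary $c\in W$ until $W$ is empty. Let $P$ consist of the returned sets. Let $R$ be the largest distance from an object to the starting point $c$ of its set.
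2. Starting again from $W=V$, make $k-1$ calls *Carve*$(c,0)$ with arbitrary $c\in W$. If $W$ becomes empty, abandon this $i$. Otherwise let $Q$ consist of the returned sets and the final $W$.
3. Complete $P$ by $Q$, and give the result the score $\delta/(2R)$.

Return the result with the highest score.

Since $d(H)\le2\rho$, Lemma 4.8(b) shows that each call in stage 1 removes all that remains of one cluster of $H$. So $P$ has at most $k<n$ parts, and $R>0$. By Lemma 4.8(c), both $P$ and $Q$ have split above $\delta$. Also $d(P)\le2R$. By Lemma 2.3, each result is therefore a $k$-partition whose ratio is at least its score. The sets returned within one stage are disjoint, so by Lemma 4.8(a) each $i$ costs $O(nk+n^2/q)$ time.

By (2), some $i$ satisfies $s^*/2\le L\delta<s^*$. For this $i$, Lemma 4.8(d) shows that the $k-1$ calls of stage 2 leave some part of $P^*$ untouched, so $i$ is not abandoned. It also gives
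$$R\le2\rho+s^*+d^*\le7d^*.$$
The score for this $i$ is thus at least $s^*/(28Ld^*)=\mathrm{OPT}/(28L)$. □

It remains to choose the parameters.

**Theorem 4.4.** For metric inputs, $2\le k<n$ and $2\le\alpha\le n$, an $\alpha$-approximation of MRSD can be found deterministically in time
$$O\Big(\min\Big\{\,n^2,\ \ \frac{kn^2}{\alpha},\ \ nk\log n+\frac{n^2\log^2n}{\alpha}\Big\}\Big).$$

**Proof.** The first bound is Theorem 4.3.

For the second, put $m=\lceil96kn/\alpha\rceil\ge2k$. If $m<n$, use Lemma 4.7. Otherwise use Theorem 4.3, since then $n^2\le nm=O(kn^2/\alpha)$.

For the third, put $q=\lfloor\alpha/(28\lceil\log n\rceil)\rfloor$. If $q\ge1$, then $28L\le\alpha\le n$ and Lemma 4.9 applies. Otherwise $\alpha=O(\log n)$, and Theorem 4.3 is fast enough. □

## 5. Conclusion

Exact MRSD for two clusters, and its metric 2-approximation for any number of clusters, both have time complexity $\Theta(n^2)$. For each fixed $k$ and all $2\le\alpha\le n$, a metric $\alpha$-approximation has time complexity $\Theta(n^2/\alpha)$. When $k$ and $\alpha$ both grow, our upper bound is within a factor $O(\log^2n)$ of the lower bound $\Omega(nk+n^2/\alpha)$, and we leave open whether this factor can be removed. The results are worst-case bounds; the algorithms have not been evaluated experimentally.
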